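# The volume of the cardinality-constrained Boolean quadric polytope and of its lift-and-project relaxations

Claude

*Autonomous unpublished manuscript*

## Abstract

Ben-Ameur's lift-and-project hierarchy for $n$ binary variables of sum $k$ starts from a simplex and reaches the cardinality-constrained Boolean quadric polytope at level $k$. We ask what fraction of the simplex is left at level $r\le k$. As $n\to\infty$, this fraction falls from $1-o(1)$ to $o(1)$ within a bounded number of levels around $2(\ln n-\ln\ln n)/(1-\gamma)$, where $\gamma$ is Euler's constant, provided that $k$ is large enough for these levels to exist. For every $r=o(n)$, a maximum-entropy formula gives the $\binom n2$-th root of the fraction up to a factor $1+o(1)$. The case $r=k=o(n)$ is that of the polytope itself.

Keywords: Boolean quadric polytope, lift-and-project, volume, fractional clique decompositions.

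## 1. Introduction

Write $[n]_k$ for the family of $k$-subsets of $[n]=\{1,\dots,n\}$. The cardinality-constrained Boolean quadric polytope is $U_k^n=\mathrm{conv}\{1_S1_S^t: S\in[n]_k\}$. For $2\le r\le k$, Ben-Ameur [3] considers the set $\mathcal H^n_{k,r}$ of pairs $(X,\lambda)$ in which $X$ is a symmetric matrix of trace $k$, $\lambda=(\lambda_T)_{T\in[n]_r}\ge0$, and
$$\sum_{T\ni i}\lambda_T=\binom{k-1}{r-1}X_{ii},\qquad \sum_{T\supseteq\{i,j\}}\lambda_T=\binom{k-2}{r-2}X_{ij}\quad(i\ne j).$$
He shows that the projections $\mathcal R^n_{k,r}$ of these sets onto the $X$ variables satisfy
$$\mathcal R^n_{k,2}\supseteq \mathcal R^n_{k,3}\supseteq\dots\supseteq\mathcal R^n_{k,k}=U^n_k,$$
and that $\mathcal R^n_{k,r}$ is within $\ell_1$-distance $2(k^2-r^2)$ of $U_k^n$.

A distance describes only the worst point of a relaxation. We ask how much each level removes. The first set $\mathcal R^n_{k,2}$ is a simplex of dimension $d-1$, where $d=\binom n2$, and we study
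$$\rho_{n,r}=\frac{\mathrm{vol}_{d-1}(\mathcal R^n_{k,r})}{\mathrm{vol}_{d-1}(\mathcal R^n_{k,2})}.$$
This ratio does not depend on $k\ge r$ (Lemma 1), so it is also the relative volume of $U^n_r$.

Section 2 discusses earlier work and Section 3 states the results. Section 4 contains the proofs, and Section 5 lists what remains open.

## 2. Related work

Lee and Morris [14] proposed comparing relaxations by their volumes. For Boolean quadric polytopes this was taken up by Ko, Lee and Steingrímsson [12], and exact computations for sparse graphs appear in [15, 13]. Avis, Devroye and Deza [1] compare asymptotically the volumes of the cut polytope, the metric polytope and the elliptope. These papers impose no cardinality constraint. Since $U_k^n$ is a proper face of the unconstrained polytope [8], their estimates do not give its volume. We know of no earlier asymptotic formula for it. For random polytopes, sharp volume thresholds go back to Dyer, Füredi and McDiarmid [7].

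Membership in $\mathcal R^n_{k,r}$ amounts to the existence of a fractional $K_r$-decomposition of a weighted graph. Such decompositions of random graphs and hypergraphs are studied in [6, 10, 19], with $r$ fixed and the density tending to zero. Here the weights are dense and $r$ grows.

We borrow several techniques. Lemma 2 is a form of the edge gadget of Barber, Kühn, Lo, Montgomery and Osthus [2]. Proposition 1 uses Knothe's map [11] as in Gromov's proof of the isoperimetric inequality [16]. Lemma 4 is a weighted count of extensions, in the spirit of Spencer [18]. Lemma 6 uses hyperplane rounding [9]. The truncated second moment in Lemma 7, including the treatment of large overlaps, comes from the analysis of spiked models by Perry, Wein and Bandeira and by Niles-Weed and Zadik [17].

## 3. Contributions and further notation

Our first result (Theorem 1) locates the level at which the hierarchy starts to remove volume. Let
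$$r^*=\frac{2}{1-\gamma}(\ln n-\ln\ln n),\qquad \frac2{1-\gamma}\approx4.73 .$$
There is a constant $K$ such that $\rho_{n,r}\to1$ if $r\le r^*-K$, and $\rho_{n,r}\to0$ if $r\ge r^*+K$.

Our second result (Theorem 2) describes the decay beyond that level. Let $h$ denote differential entropy, and for $\kappa>0$ put
$$\Phi(\kappa)=\sup\{\mathrm e^{h(\xi)-1}:\ \xi\ge0,\ \mathbb E\xi=1,\ \mathbb E\,\xi\ln\xi\le\kappa\},$$
where $\xi$ ranges over random variables with a density. For $2\le r=o(n)$ we prove that
$$\rho_{n,r}^{1/d}=(1+o(1))\,\Phi(\kappa_{n,r}),\qquad \kappa_{n,r}=\frac{\ln\binom nr}{\binom r2}.$$
Corollary 1 gives $\rho_{n,r}^{1/d}$ up to constant factors for all $2\le r\le n-2$.

Let $E(S)$ be the set of pairs contained in $S$, let $E=E([n])$, and let $\chi_S\in\mathbb R^E$ be the indicator vector of $E(S)$. Put $\mathbf 1=\chi_{[n]}$ and
$$C_r=\mathrm{cone}\{\chi_T:T\in[n]_r\},\qquad D_r=\Big\{w\in C_r:\sum_e w_e\le d\Big\}.$$
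Limits are taken as $n\to\infty$, and "whp" means with probability tending to 1. A quantity is *negligible* if it is $O(n^{-A})$ for every fixed $A$. The letter $c$ denotes positive constants, which may depend on parameters declared fixed. The standard probability inequalities that we use by name can be found in [5].

## 4. Volumes of the lifted relaxations

**Lemma 1.** *If $|S|\ge r$ then $\chi_S\in C_r$, so the cones $C_r$ decrease with $r$. Moreover,*
$$\rho_{n,r}=\frac{d!}{d^d}\,\mathrm{vol}(D_r)=\mathbb P(w\in C_r),$$
*where the $w_e$ are independent exponential variables of mean 1.*

*Proof.* The vector $\chi_S$ is proportional to the sum of the $\chi_T$ over the $r$-subsets $T$ of $S$.

The equations of $\mathcal H^n_{k,r}$ say that $(X_{ij})_{i<j}$ belongs to $C_r$ and has sum $\binom k2$, and that $X_{ii}=\frac1{k-1}\sum_{j\ne i}X_{ij}$. Thus one linear map, independent of $r$, sends the base of the pyramid $D_r$ bijectively onto $\mathcal R^n_{k,r}$. Finally, $\mathrm{vol}(D_2)=d^d/d!$, and $dw/\sum_e w_e$ is uniform on the base of $D_2$. □

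The next lemma turns approximate membership into exact membership, at the cost of two levels.

**Lemma 2.** *Let $2\le r\le n-2$. If $y\in C_{r+2}$ and $|w_e-y_e|\le y_e/(7r^2)$ for every $e$, then $w\in C_r$.*

*Proof.* Write $y$ as a nonnegative combination of vectors $\chi_W$ with $|W|=r+2$, and multiply coordinate $e$ by $w_e/y_e$ (by 1 if $y_e=0$). It then suffices to decompose a vector $u\in\mathbb R^{E(W)}$ whose entries are within $1/(7r^2)$ of 1. Put $u(i)=\sum_{j}u_{ij}$ and
$$c_{ij}(u)=u_{ij}-\frac{u(i)+u(j)}{r-1}+\binom r2^{-1}\sum_eu_e .$$
For $e,f\in E(W)$, the number $c_e(\chi_{W\setminus f})$ is 1 if $e=f$ and 0 otherwise. Hence the $\chi_{W\setminus f}$ form a basis, and $u=\sum_fc_f(u)\chi_{W\setminus f}$.

The absolute values of the coefficients of $c_f$ sum to at most $13$, and $c_f(\chi_W)=\binom r2^{-1}$. Therefore $c_f(u)\ge\binom r2^{-1}-13/(7r^2)>0$. □

**Lemma 3.** *The function $\Phi$ is continuous, and $\Phi(\kappa)=1$ for $\kappa\ge1-\gamma$. For $0<\kappa\le1-\gamma$, the supremum is attained by a density $\mathrm e^{-U}$ on $(0,\infty)$ with*
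$$U'(x)=1+b(\ln x-\kappa),\qquad 0\le b\le1/\kappa .$$
*As $\kappa\to0$, $\Phi(\kappa)\sim\sqrt{4\pi\kappa/\mathrm e}$.*

*Proof.* The exponential law maximizes entropy among nonnegative laws of mean 1. It has $h=1$ and $\mathbb E\xi\ln\xi=\Gamma'(2)=1-\gamma$.

For $b\ge0$, let $\xi$ have density $\mathrm e^{-U}$ with $U(x)=a_0+a_1x+bx\ln x$, where $a_0$ normalizes and $a_1$ makes the mean 1. The mean is continuous in $(a_1,b)$ and decreases strictly from $\infty$ to $0$ in $a_1$. Hence $a_1$ and $\eta(b)=\mathbb E\xi\ln\xi$ are continuous in $b$.

Integration by parts gives $\mathbb E\,\xi U'(\xi)=1$ and $\mathbb EU'(\xi)\ge0$. The first relation means that $U'(x)=1+b(\ln x-\eta(b))$. Since $\mathbb E\ln\xi\le0$, the second gives $b\,\eta(b)\le1$. So $\eta(b)$ takes every value $\kappa\in(0,1-\gamma]$. For the corresponding $b$, Gibbs' inequality shows that every feasible $\xi'$ has $h(\xi')\le\mathbb EU(\xi')\le\mathbb EU(\xi)=h(\xi)$.

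Let $0<\tau<1$. By convexity, if $\xi$ is feasible for $\kappa$ then $1-\tau+\tau\xi$ is feasible for $\tau\kappa$. Thus $\tau\Phi(\kappa)\le\Phi(\tau\kappa)\le\Phi(\kappa)$, which gives continuity.

Now let $\kappa\to0$ and put $\phi(x)=x\ln x-x+1$. By Gibbs' inequality and Laplace's method, every feasible $\xi$ satisfies
$$h(\xi)\le\frac{\mathbb E\phi(\xi)}{2\kappa}+\ln\int_0^\infty \mathrm e^{-\phi(x)/2\kappa}dx\le\frac12+\ln\sqrt{4\pi\kappa}+o(1).$$
Conversely, let $\zeta$ be a standard Gaussian variable conditioned on a fixed symmetric interval and rescaled to variance 1. Then
$$\xi=1+\sqrt{2\tau\kappa}\,\zeta \tag{1}$$
has $\mathbb E\xi\ln\xi\sim\tau\kappa$, so it is feasible for small $\kappa$. Its entropy is $\frac12\ln(2\tau\kappa)+h(\zeta)$. We can take $\tau$ arbitrarily close to 1 and $h(\zeta)$ arbitrarily close to $\frac12\ln(2\pi\mathrm e)$. □

**Proposition 1.** *For $2\le r\le n-2$,*
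$$\mathrm{vol}(D_r)^{1/d}\le \mathrm e\,\Phi(\kappa_{n,r})\Big(1+\frac1{\ln\binom nr}\Big).$$

*Proof.* Put $\kappa=\kappa_{n,r}$. If $\kappa\ge1-\gamma$, use $D_r\subseteq D_2$. Otherwise let the $w_e$ be independent with the density $p=\mathrm e^{-U}$ of Lemma 3.

By Lemma 2, $D_r$ has interior points. Let $\Psi$ be Knothe's triangular map from the law of $w$ to the uniform law on $D_r$, obtained by matching conditional distribution functions one coordinate at a time. Each $\Psi_e$ is bounded, nonnegative, and increasing and continuously differentiable in $w_e$. Moreover $\prod_e\partial_e\Psi_e=\mathrm{vol}(D_r)\prod_ep(w_e)$.

Take logarithms and expectations, apply Jensen's inequality, and integrate by parts. This gives
$$\frac{\mathrm{vol}(D_r)^{1/d}}{\mathrm e\,\Phi(\kappa)}\le\frac1d\sum_e\mathbb E\,\partial_e\Psi_e\le\frac1d\,\mathbb E\sum_e\Psi_e(w)U'(w_e),$$
where the boundary terms at $0$ can be dropped because $\Psi_e\ge0$.

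Let $Z=\binom nr^{-1}\sum_{T\in[n]_r}\prod_{e\in E(T)}w_e$, so that $\mathbb EZ=1$. By the definition of $\kappa$, every $T\in[n]_r$ satisfies
$$\sum_{e\in E(T)}(\ln w_e-\kappa)\le\ln Z\le Z.$$
The vertices of $D_r$ are $0$ and the points $d\binom r2^{-1}\chi_T$. Since $\Psi(w)\in D_r$, it follows that $\frac1d\sum_e\Psi_eU'(w_e)\le1+bZ/\binom r2$. Take expectations and use $b\le1/\kappa$. □

We turn to lower bounds, first for $r\le\ln^4n$. Let $r\to\infty$, $s=r+2$ and $M=\binom s2$. Give each pair $e$ an independent uniform label $u_e\in(0,1)$ and the weight $w_e=q(u_e)$. Here $q\ge0$ is nondecreasing, has integral 1, and may depend on $n$. Let $\nu$ be the probability measure $q(u)\,du$. Put
$$B_0=1,\qquad B_j=n^{-1/5}\,(n/r)^j\Big/\binom{30r}{j}\quad(1\le j\le r).$$
Call $T\in[n]_s$ *good* if
$$\prod_{f\in E(A)\setminus\{e'\}}w_f\le B_j\quad\text{whenever }A\subseteq T,\ |A|=j+2,\ e'\in E(A). \tag{2}$$

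Let $\psi$ be a symmetric function of $M$ labels such that $0\le\psi\le n^{o(1)}$ and $\int\psi(u,\cdot)\,d\nu^{\otimes(M-1)}=1$ for every $u$. Given $e\in E(T)$, let $\mathbb P_u$ be the law under which $u_e=u$ and the other labels of $E(T)$ have density $\psi(u,\cdot)$ with respect to $\nu^{\otimes(M-1)}$.

**Lemma 4.** *In this setting, suppose that $\mathbb P_u(T\text{ is not good})=o(r^{-2})$, uniformly for $u$ in a set of Lebesgue measure $1-o(n^{-2})$. Then $w\in C_r$ whp.*

*Proof.* For $e\in E(T)$ put
$$N_{T,e}=\psi\big((u_f)_{f\in E(T)}\big)\,1_{\{T\text{ good}\}}\prod_{f\in E(T)\setminus\{e\}}w_f,$$
and let $N_e$ be the average of $N_{T,e}$ over the $s$-sets $T\supset e$. The product $w_eN_{T,e}$ is the same for all $e\in E(T)$. Hence the vector $(w_eN_e)_{e\in E}$ lies in $C_{r+2}$. By Lemma 2, it suffices to show that whp $N_e=1+o(r^{-2})$ for all $e$.

Fix $e$ and condition on $u_e=u$. Then $\mathbb EN_e=\mathbb P_u(T\text{ good})$. The moment $\mathbb E(N_e-\mathbb EN_e)^{30}$ is the average of $\mathbb E\prod_i(N_{T_i,e}-\mathbb EN_e)$ over independent uniform sets $T_1,\dots,T_{30}\supset e$. Put
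$$A_i=T_i\cap(e\cup T_1\cup\dots\cup T_{i-1}),\qquad j_i=|A_i|-2.$$
A term vanishes if some $T_i\setminus e$ is disjoint from all the others. Otherwise the intersection graph of the sets $T_i\setminus e$ has at most 15 components, so after a suitable reordering at least 15 of the $j_i$ are positive. At the cost of a factor $30!$, it suffices to bound the absolute values of the terms with this last property.

Pairs of $T_i$ that are not contained in $A_i$ lie in no earlier set, and their weights have mean 1. By (2), the expectation of $N_{T_i,e}$ given the labels of the earlier sets is therefore at most $n^{o(1)}B_{j_i}$. Since $B_j\ge1$ for large $n$, each term is at most $n^{o(1)}\prod_iB_{j_i}$ in absolute value. Furthermore,
$$\sum_{j\ge1}\mathbb P(j_i=j\mid T_1,\dots,T_{i-1})B_j\le\sum_{j=1}^r\binom{30r}j\Big(\frac r{n-2}\Big)^jB_j=n^{-1/5+o(1)}.$$
The moment is thus at most $n^{-3+o(1)}$. By Markov's inequality, $|N_e-\mathbb EN_e|\le r^{-3}$ except with probability $n^{-3+o(1)}$. A union bound over $e$ completes the proof. □

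**Proposition 2.** *Fix a nonconstant random variable $\xi\ge0$ with mean 1 and all moments finite, and let $\eta=\mathbb E\xi\ln\xi>0$. Let the $w_e$ be independent copies of $\xi$, and put $r_\eta=\frac2\eta(\ln n-\ln\ln n)$. There is a constant $K=K(\xi)$ such that whp $w\in C_r$ for all $2\le r\le r_\eta-K$, and $w\notin C_r$ for all $r\ge r_\eta+K$.*

*Proof.* By Lemma 1, it suffices to treat one value of $r$ on each side.

Let $r=\lceil r_\eta+K\rceil$. By Chebyshev's inequality, whp $\sum_e w_e\ln w_e\big/\sum_e w_e\ge\eta-n^{-1/2}$. If $w=\sum_T\lambda_T\chi_T$ with $\lambda\ge0$, this ratio is a weighted average of the numbers $\binom r2^{-1}\ln\prod_{e\in E(T)}w_e$. So one of these products is at least $\exp(\eta\binom r2-1)$. Each product has mean 1, so this has probability at most
$$\binom nr \mathrm e^{1-\eta\binom r2}\le \mathrm e\Big(\frac{\mathrm en}r\,\mathrm e^{-\eta(r-1)/2}\Big)^r,$$
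which tends to 0 when $K$ is large.

Now let $r=\lfloor r_\eta-K\rfloor$. We apply Lemma 4, with $\psi$ chosen to reduce the fluctuations of the product of the weights in $T$.

*Choice of $\psi$.* Let $J=\lceil\sqrt r\rceil$ and write $M=m_1+\dots+m_J$ with integers differing by at most 1. Cut $(0,1)$ into consecutive intervals $I_a$ with $\nu(I_a)=m_a/M$. Call $M$ labels *balanced* if exactly $m_a$ of them lie in $I_a$ for each $a$. Let $\psi$ be the indicator of this event divided by its $\nu^{\otimes M}$-probability.

The vector $(m_a)$ is a most likely value of the corresponding multinomial law, so $\psi\le(M+1)^J=\mathrm e^{o(r)}=n^{o(1)}$. The function $u\mapsto\int\psi(u,\cdot)\,d\nu^{\otimes(M-1)}$ is constant on $I_a$, and by symmetry its $\nu$-integral over $I_a$ is $m_a/M$. Hence it equals 1.

*Reduction to sums.* Put $\ell_f=\ln w_f-\eta$. Under $\nu$ this variable is centered and has exponential moments near 0. For large $n$ and $1\le j\le r$,
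$$\ln\frac nr\ge\frac{\eta(r+K)}2-\ln\frac2\eta-1,\qquad \ln\frac rj\le\frac{r-j}{r-1}\ln r\le\frac{\eta(r-j)}4,\qquad\frac{\ln n}5\le\frac{\eta r}8 .$$
Together with $\binom{30r}j\le(30\mathrm er/j)^j$ and $j(r-j+1)\ge r$, these inequalities show that, for $K$ large,
$$\ln B_j-\eta\,\frac{j(j+3)}2\ \ge\ z_j:=\frac\eta8\,j(r-j+1)\ \ge\ \frac{\eta r}8.$$
The product in (2) has $j(j+3)/2$ factors. Outside a set of $u$ of measure $o(n^{-2})$ we have $q(u)\le n^{1/100}$, and then $\ell_e\le z_j/10$. So (2) holds as soon as $\sum_{f\in F}\ell_f\le0.9z_j$, where $F=E(A)\setminus\{e,e'\}$.

*The total sum.* Let $\Sigma=\sum_{f\in E(T)\setminus\{e\}}\ell_f$ and suppose $u\in I_{a'}$. Under $\mathbb P_u$, $\Sigma$ is distributed as a sum of independent variables. For each $a$ there are $m_a$ of them ($m_a-1$ if $a=a'$) with the law of $\ell$ under $\nu(\cdot\mid I_a)$. By the Cauchy–Schwarz inequality, the mean of $\Sigma$ is $-\mathbb E_\nu[\ell\mid I_{a'}]=O(\sqrt J)$.

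To bound the variance, clip $\ell$ at $\pm J^{1/4}$. The clipped function is monotone, so its oscillations on the intervals sum to at most $2J^{1/4}$. Its average conditional variance is therefore $O(J^{-1/2})$. The remainder has second moment at most $J^{-1/2}\mathbb E_\nu\ell^4$. Thus $\mathrm{Var}\,\Sigma=O(MJ^{-1/2})=O(r^{7/4})$.

Rosenthal's inequality now gives $\mathbb E|\Sigma-\mathbb E\Sigma|^{24}=O(r^{21}+M)$. Hence $\Sigma\le\eta r/20\le0.4z_j$ for all $j$, except with probability $O(r^{-3})$.

*Partial sums.* Since $\psi\le \mathrm e^{o(r)}$, Bernstein's inequality shows that a sum of $O(z_j)$ of the variables $\ell_f$, $f\neq e$, exceeds $z_j/2$ in absolute value with $\mathbb P_u$-probability at most $\mathrm e^{o(r)-cz_j}$.

If $j\le r/2$, apply this to $F$. There are at most $s^{j+4}$ choices of $(A,e')$, and $z_j\ge\eta jr/16$.

If $j>r/2$, apply it to $E(T)\setminus(F\cup\{e\})$, which has at most $(r-j)s+1$ elements, and subtract from $\Sigma$. There are at most $s^{r-j+2}$ choices, and $z_j\ge\eta r(r-j+1)/16$.

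The union bound costs $\mathrm e^{-cr}$ in both cases. So $\mathbb P_u(T\text{ is not good})=O(r^{-3})$, and Lemma 4 applies. □

For example, take a scaled Bernoulli variable. For fixed $0<p<1$, the random graph $G(n,p)$ then whp has a fractional $K_r$-decomposition with $r$ only a constant below its clique number [4].

**Proposition 3.** *If $2\le r\le\ln^4n$, then $\rho_{n,r}^{1/d}\ge(1-o(1))\Phi(\kappa_{n,r})$.*

*Proof.* Suppose that the $w_e$ are independent copies of a variable $\xi$ with mean 1 and density $p$, that $\xi$ and $\ln p(\xi)$ have bounded variances, and that $w\in C_r$ whp. Then whp $w\in(1+o(1))D_r$ and $\prod_ep(w_e)\le \mathrm e^{-dh(\xi)+o(d)}$. Hence $\mathrm{vol}(D_r)\ge \mathrm e^{dh(\xi)-o(d)}$, that is,
$$\rho_{n,r}^{1/d}\ge(1-o(1))\,\mathrm e^{h(\xi)-1}. \tag{3}$$
Put $\kappa=\kappa_{n,r}$ and note that $\kappa\le2\ln n/(r-1)$. Passing to subsequences, assume that $\kappa\to\kappa_0\in[0,\infty]$. Fix $0<\tau<1$.

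Suppose that $\kappa_0>0$. Let $\xi^*$ be the maximizer of Lemma 3 for $\min(\kappa_0,1-\gamma)$, and let $\xi=1-\tau+\tau\xi^*$. Then $\eta=\mathbb E\xi\ln\xi\le\tau\min(\kappa_0,1-\gamma)$, so $r\le(\tau+o(1))r_\eta$. Proposition 2 and (3) give $\rho_{n,r}^{1/d}\ge(\tau-o(1))\Phi(\kappa)$.

Suppose that $\kappa_0=0$, so that $r\to\infty$. Take $\xi$ as in (1) and $\psi=1$. Fix $t>0$ with $\tau'=(1+t)\tau<1$. We have
$$\ln\mathbb E_\nu q^t=\ln\mathbb E\xi^{1+t}\sim t\tau'\kappa,\qquad q\le2,\qquad \ln B_j\ge\big((1-o(1))j-\tfrac15\big)\ln n.$$
By Markov's inequality, a given instance of (2) with $j\ge1$ fails with $\mathbb P_u$-probability at most
$$\exp\Big(tj\ln n\,\Big[\tau'\,\frac{j+3}{r-1}+\frac1{5j}-1+o(1)\Big]\Big).$$
Apart from the uniform $o(1)$, the bracket is convex in $j$. It tends to $-4/5$ at $j=1$ and to $\tau'-1$ at $j=r$. So $T$ fails to be good with probability at most $\sum_{j\ge1}s^{j+4}n^{-cj}=o(r^{-2})$, and Lemma 4 and (3) apply. As in Lemma 3, the choice of $\tau$ and $\zeta$ brings $\mathrm e^{h(\xi)-1}/\Phi(\kappa)$ arbitrarily close to 1. □

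For larger $r$ we use Gaussian weights and first project away the vertex degrees. Let $\Pi$ be the orthogonal projection onto
$$V=\Big\{w\in\mathbb R^E:\sum_jw_{ij}=0\text{ for all }i\Big\}.$$
Its kernel consists of the vectors $(a_i+a_j)_{ij}$ and has dimension $n$. Put $P_r=\Pi(D_r)$, a convex set containing 0. From now on, $g$ is a standard Gaussian vector in $\mathbb R^E$.

**Lemma 5.** *For $2\le r\le n-2$, $\ \mathrm{vol}_d(D_r)=\mathrm e^{O(n\ln n)}\,\mathrm{vol}_{d-n}(P_r)$.*

*Proof.* The fibers of $\Pi$ in $D_r$ have diameter at most $2d$. By Lemma 2, $D_r$ contains the ball of radius $1/(14r^2)$ around $\frac12\mathbf 1\in\ker\Pi$. By convexity, every fiber over $(1-1/n)P_r$ contains an $n$-dimensional ball of radius $1/(14nr^2)$. Apply Fubini's theorem. □

We need two facts: exact membership at a small scale, and approximate membership at the optimal scale.

**Lemma 6.** *There is an absolute constant $c_0>0$ such that, if $\ln^4n\le r\le n/4$ and $\delta=c_0/\sqrt r$, then whp $\mathbf 1+\delta g\in2D_r$. In particular, whp $\delta\,\Pi g\in2P_r$.*

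*Proof.* Let $\Theta$ be the symmetric matrix with zero diagonal and $\Theta_{ij}=\sin(\pi\delta g_{ij}/2)$. Its entries above the diagonal are independent and centered, with subgaussian norm $O(\delta)$. Hence, for each $W\in[n]_{4r}$, the principal submatrix $\Theta_W$ has operator norm $O(\delta\sqrt r)$ with probability at least $1-4\mathrm e^{-r}$ [20, Section 4.4]. Choose $c_0$ so that this bound is at most $1/2$.

Whp, $\|\Theta_W\|\le1/2$ for all but a fraction $\mathrm e^{-r/2}$ of the sets $W$, and $|\delta g_e|\le1/2$ for all $e$. Fix such a $g$.

Choose $W$ uniformly. If $\|\Theta_W\|>1/2$, put $S=\emptyset$. Otherwise draw $\zeta\sim N(0,I+\Theta_W)$ and put $S=\{i\in W:\zeta_i>0\}$. In the latter case, for distinct $i,j\in W$,
$$\mathbb P(i,j\in S\mid W)=\frac14+\frac{\arcsin\Theta_{ij}}{2\pi}=\frac{1+\delta g_{ij}}4.$$
Also $|S|\ge\sum_i\min(1,10\max(\zeta_i,0))$. This sum has mean at least $1.8r$ and is $O(\sqrt r)$-Lipschitz in $\zeta$. By Gaussian concentration, $\mathbb P(|S|<r+2)\le \mathrm e^{-cr}$. Therefore
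$$y=4d\binom{4r}2^{-1}\mathbb E\big[\chi_S\,1_{\{|S|\ge r+2\}}\big]\in C_{r+2}$$
differs from $\mathbf 1+\delta g$ by a negligible amount in every coordinate. Lemma 2 gives $\mathbf 1+\delta g\in C_r$, and the coordinates of this vector sum to less than $2d$. □

**Lemma 7.** *Let $\ln^4n\le r=o(n)$ and fix $\tau,\varepsilon\in(0,1)$. There is $\sigma>0$ with $\sigma^2\sim2\tau\kappa_{n,r}$ such that, with probability at least $\varepsilon/3$, the Euclidean distance from $\sigma\Pi g$ to $(1+2\varepsilon)P_r$ is $o(\sqrt{d/r})$.*

*Proof.* Put
$$m=r+2r^{3/4},\quad\alpha=\frac mn,\quad\beta=\alpha(1-\alpha),\quad L=\ln\frac1\alpha,\quad\mu=n\beta^2,\quad\sigma^2=\frac{4\tau L}m.$$
Then $L\to\infty$, $\mu\le\alpha m$, $\sigma\to0$ and $\sigma^2\mu\to0$.

Let $x\in\{0,1\}^n$ have independent coordinates of mean $\alpha$, and put $v_{ij}=(x_i-\alpha)(x_j-\alpha)$. Call $x$ *regular* if $|\sum_i x_i-m|\le m^{3/4}$. This fails with negligible probability. If $x$ is regular with support $S$, then
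$$|S|\ge r,\qquad \|v\|^2\sim m^2/2,\qquad \Pi v=\Pi\chi_S\in(1+o(1))\beta^2P_r .$$

Let $\Lambda_x=\exp(\sigma\langle g,v\rangle-\sigma^2\|v\|^2/2)$, the density that shifts $g$ by $\sigma v$. Let $\tilde\Lambda_x=\Lambda_x$ if $x$ is regular and $\langle g,v\rangle\le\sigma\|v\|^2+\|v\|\ln n$, and let $\tilde\Lambda_x=0$ otherwise. Define
$$Z=\mathbb E_x\tilde\Lambda_x,\qquad Y=\mathbb E_x[\tilde\Lambda_xv].$$
Then $\Pi Y/\beta^2\in(1+o(1))ZP_r$. Since $\mathbb EZ\le1$, we have $Z\le1+\varepsilon$ with probability at least $\varepsilon/2$. It therefore suffices to prove
$$\mathbb E\|Y/\beta^2-\sigma g\|^2=o(d/r). \tag{4}$$

Shifting $g$ shows that $\mathbb E\langle Y,g\rangle$ equals $\sigma\mathbb E\|v\|^2=\sigma d\beta^2$ up to a negligible error. Next let $x'$ be an independent copy of $x$, with associated vector $v'$, and put $G=\langle v,v'\rangle$. Then
$$\mathbb E\|Y\|^2=\mathbb E_{x,x'}\big[G\ \mathbb E_g\tilde\Lambda_x\tilde\Lambda_{x'}\big]. \tag{5}$$
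The variables $z_i=(x_i-\alpha)(x_i'-\alpha)$ are independent and centered, satisfy $|z_i|\le1$, and have variance $\beta^2$. With $R=\sum_iz_i$ and $Q=\sum_iz_i^2$, we have
$$G=\sum_{i<j}z_iz_j=\frac{R^2-Q}2,\qquad \mathbb EG=0,\qquad \mathbb EG^2=d\beta^4.$$
Let $\mathcal A$ be the event $|R|\le m/100$.

*Outside $\mathcal A$.* Put $a=\sigma^2m^2/2=2\tau Lm$ and $t=|R|/m$. We have $\tilde\Lambda_x\le \mathrm e^{a/2+o(a)}$ and $\sigma^2G\le at^2$. For regular $x,x'$ and $\theta\in[0,1]$,
$$\mathbb E_g\tilde\Lambda_x\tilde\Lambda_{x'}\le \mathrm e^{(1-\theta)a+o(a)}\,\mathbb E_g(\Lambda_x\Lambda_{x'})^\theta\le\exp\big(a[1-2\theta+\theta^2(1+t^2)]+o(a)\big).$$
Take $\theta=1/(1+t^2)$. The bracket becomes $t^2/(1+t^2)\le t/2$, so the bound is at most $\mathrm e^{\tau L|R|+o(Lm)}$.

Bennett's bound on the moment generating function gives $\mathbb E\mathrm e^{L|R|}\le2\mathrm e^{\mu/\alpha}\le2\mathrm e^m$. Hence
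$$\mathbb E[\mathrm e^{\tau L|R|}1_{\mathcal A^c}]\le2\mathrm e^{m-(1-\tau)Lm/100}.$$
So both $\mathbb P(\mathcal A^c)$ and the contribution of $\mathcal A^c$ to (5) are negligible.

*On $\mathcal A$.* We always have $\mathbb E_g\tilde\Lambda_x\tilde\Lambda_{x'}\le\mathbb E_g\Lambda_x\Lambda_{x'}=\mathrm e^{\sigma^2G}$. If $G<0$ and $x,x'$ are regular, equality holds up to a negligible error. Indeed, after shifting $g$ by $\sigma(v+v')$, each truncation level lies at least $\ln n$ standard deviations above the corresponding mean. Up to negligible errors, we thus obtain
$$\mathbb E\|Y\|^2\le\mathbb E[G\mathrm e^{\sigma^2G}1_{\mathcal A}]\le\sigma^2d\beta^4+\sigma^4\,\mathbb E[|G|^3\mathrm e^{\sigma^2|G|}1_{\mathcal A}]. \tag{6}$$

We claim that the last expectation is $O(\mu^2+\mu^3)$. For $0\le y\le m/100$ and large $n$, Bennett's inequality and the concavity of the logarithm give
$$\mathbb P(|R|\ge y)\le2\exp\Big(-\frac y2\ln\Big(1+\frac y\mu\Big)\Big)\le2\mathrm e^{-25Ly^2/m}\le2\mathrm e^{-6\sigma^2y^2}.$$
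Also $\mathbb E\mathrm e^{2\sigma^2Q}\le \mathrm e^{4\sigma^2\mu}$. Since $2|G|\le\max(R^2,Q)$, it follows that $\mathbb E[\mathrm e^{4\sigma^2|G|}1_{\mathcal A}]=O(1)$.

For fixed even $p$, every nonzero term in the expansion of $\mathbb EG^p$ involves between 2 and $p$ distinct indices. Each index contributes a factor of at most $\beta^2$. Hence $\mathbb EG^p=O(\mu^2+\mu^p)$.

If $\mu\ge1$, the claim follows from the Cauchy–Schwarz inequality with $p=6$. If $\mu<1$, the event $\sigma^2|G|\le1$ contributes $O(\mathbb EG^2+\mathbb EG^4)=O(\mu^2)$. In this case $\mathbb E\mathrm e^{|R|}$ and $\mathbb E\mathrm e^Q$ are bounded, so $\mathbb P(\sigma^2|G|>1)=O(\mathrm e^{-1/\sigma})$. This is negligible because $1/\sigma\ge\frac12\ln^{3/2}n$, and by Cauchy–Schwarz so is the remaining contribution. The claim is proved.

When the square in (4) is expanded using (6), the terms of order $\sigma^2d$ cancel. What remains is
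$$O\big(n^2\sigma^4(1+\mu)\big)=O\Big(\frac dm\Big(\frac{L^2}m+\alpha L^2\Big)\Big)=o(d/r).\qquad\square$$

**Proposition 4.** *If $\ln^4n\le r=o(n)$, then $\rho_{n,r}^{1/d}\ge(1-o(1))\Phi(\kappa_{n,r})$.*

*Proof.* Fix $\tau,\varepsilon\in(0,1)$ and let $g'$ be an independent copy of $g$. On the event of Lemma 7, choose $\Delta\in V$ with $\|\Delta\|^2=o(d/r)$ and $\sigma\Pi g+\Delta\in(1+2\varepsilon)P_r$.

By Lemma 6, $\varepsilon\delta\Pi g'\in2\varepsilon P_r$ with probability at least $1/2$. The Cauchy–Schwarz inequality, applied to the density of a Gaussian shift, gives
$$\mathbb P(\varepsilon\delta\Pi g'-\Delta\in2\varepsilon P_r\mid g)\ge\tfrac14\exp\big(-\|\Delta\|^2/(\varepsilon\delta)^2\big)=\mathrm e^{-o(d)}.$$
By convexity, the vector $\Pi(\sigma g+\varepsilon\delta g')$ lies in $(1+4\varepsilon)P_r$ with probability at least $\mathrm e^{-o(d)}$.

This vector is an isotropic Gaussian on $V$ with variance $\sigma_1^2\ge\sigma^2$. Except with probability $\mathrm e^{-cd}$, its squared norm is at least $(1-\varepsilon)\sigma_1^2(d-n)$. At such points its density is at most $(2\pi \mathrm e^{1-\varepsilon}\sigma^2)^{-(d-n)/2}$. Hence
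$$(1+4\varepsilon)^{d-n}\,\mathrm{vol}(P_r)\ge \mathrm e^{-o(d)}\,(2\pi \mathrm e^{1-\varepsilon}\sigma^2)^{(d-n)/2}.$$
Apply Lemmas 5 and 1, and let $\varepsilon\to0$ and $\tau\to1$. This gives $\rho_{n,r}^{1/d}\ge(1-o(1))\sqrt{4\pi\kappa_{n,r}/\mathrm e}$. Since $\kappa_{n,r}\to0$, Lemma 3 finishes the proof. □

We can now state the two main results.

**Theorem 1.** *Let $r^*=\frac2{1-\gamma}(\ln n-\ln\ln n)$. There is an absolute constant $K$ such that $\rho_{n,r}\to1$ if $2\le r\le r^*-K$, and $\rho_{n,r}\to0$ if $r^*+K\le r\le n$.*

*Proof.* Combine Lemma 1 with Proposition 2 for the exponential law, for which $\eta=1-\gamma$. □

**Theorem 2.** *If $2\le r=o(n)$, then $\rho_{n,r}^{1/d}=(1+o(1))\,\Phi(\kappa_{n,r})$. If moreover $r/\ln n\to\infty$, then*
$$\rho_{n,r}^{1/d}\sim\sqrt{\frac{8\pi\ln(n/r)}{\mathrm e\,r}} .$$

*Proof.* Lemma 1 and Propositions 1, 3 and 4 give the first formula. Under the additional assumption, $\kappa_{n,r}\sim2\ln(n/r)/r\to0$, and Lemma 3 gives the second. □

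**Corollary 1.** *Let $2\le r\le n-2$ and $t=\min(r,n-r)$. Uniformly in $r$,*
$$\rho_{n,r}^{1/d}=\Theta\left(\frac{t^2}{r^2}\min\Big(1,\sqrt{\frac{\ln(n/t)}t}\Big)\right).$$
*If $t=o(n)$, then $\rho_{n,r}^{1/d}\sim\binom t2\binom r2^{-1}\Phi(\kappa_{n,t})$.*

*Proof.* Since $\Pi\chi_T=\Pi\chi_{[n]\setminus T}$, we have $\binom r2P_r=\binom t2P_t$. Lemma 5 then gives $\binom r2\rho_{n,r}^{1/d}\sim\binom t2\rho_{n,t}^{1/d}$, and the second assertion follows from Theorem 2.

That theorem holds along every sequence $t=o(n)$. So there is $c>0$ such that $\rho_{n,t}^{1/d}/\Phi(\kappa_{n,t})\in[1/2,2]$ for all $t\le cn$ and large $n$. By Lemma 3, this proves the first assertion for $t\le cn$. In the remaining range, $\rho_{n,r}^{1/d}$ lies between its values at $\lfloor cn\rfloor$ and $n-\lfloor cn\rfloor$, and both are $\Theta(n^{-1/2})$. □

These results show two regimes for the hierarchy. When $k\le r^*-K$, the polytope $U^n_k$ already fills all but $o(1)$ of the initial simplex, so all levels together remove a vanishing fraction of the volume. When $\ln n\ll r\le k=o(n)$,
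$$\left(\frac{\mathrm{vol}\,\mathcal R^n_{k,r}}{\mathrm{vol}\,U^n_k}\right)^{1/d}\sim\sqrt{\frac{k\ln(n/r)}{r\ln(n/k)}} .$$
In particular, if $\ln n\ll k=o(n)$, the first level at which this ratio is at most a fixed $A>1$ is $(1+o(1))\,k/A^2$.

Ben-Ameur also strengthens his relaxations by the inequalities $X_{ij}\le1$. For $k\le n/(3\ln n)$, they remove only a fraction $o(1)$ of $\mathcal R^n_{k,r}$, so both theorems hold for the strengthened sets as well. To see this, let $X$ be uniform in $\mathcal R^n_{k,r}$. Each entry is nonnegative, has a log-concave survival function, and has mean at most $k/n$ by symmetry. If $\mathbb P(X_{ij}>1)=\mathrm e^{-y}$, then
$$k/n\ge\int_0^1\mathrm e^{-yx}dx\ge1/(1+y).$$
Thus $\mathbb P(X_{ij}>1)\le \mathrm e^{1-n/k}\le \mathrm e\,n^{-3}$, and a union bound over the entries applies.

## 5. Concluding remarks

Two questions are left open. When $r/n$ tends to a limit in $(0,1)$, we determine $\rho_{n,r}^{1/d}$ only up to a constant factor. We have also not optimized the constant $K$ in Theorem 1. It would be interesting to know whether the last level containing a random point of the simplex is concentrated on two consecutive values, as the clique number of a dense random graph is.
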